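# The limits of hidden convexity when coefficients are shared

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gorissen, den Hertog and Reusken showed that a class of problems with variable coefficients becomes convex when each block of coefficients multiplies a single nonnegative variable. As a consequence, the constraint matrix of a linear program can be fitted to one observed solution by convex optimization. We determine how much of this survives when each block multiplies $T$ variables, for every fixed $T\ge2$. For covering problems with nonnegative data, in which the variable columns range over nonnegative linear images of a fixed rational polytope, we identify a geometric constant of the polytope that linear programming achieves as an approximation ratio and that is NP-hard to improve. For inverse optimization, we consider diet problems whose coefficients are known up to a factor $\kappa$, with $T$ observed solutions that are all optimal for one such matrix. Linear programming finds a matrix with average relative duality gap at most $(1-1/T)(1-1/\kappa)$, and guaranteeing any smaller constant is NP-hard. If each constraint may be replaced by $K<T$ versions of itself, the threshold is $(1-K/T)(1-1/\kappa)$. Finally, deciding whether two observations can be fitted exactly is complete for the existential theory of the reals.

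Keywords: hidden convexity; bilinear optimization; inverse optimization; hardness of approximation

MSC classification: 90C26, 90C60, 68Q17

## 1 Introduction

A bilinear term $xz$, with $x\ge0$ and $z$ in a compact convex set, can be linearized by treating $xz$ as a new variable. This idea goes back to Dantzig (1963). Gorissen et al. (2022) developed it into a general reformulation technique, with applications in robust optimization, inverse optimization and the food supply chain of the World Food Programme (WFP). The technique needs each coefficient vector $z$ to multiply only one variable. Two of its applications lead naturally to problems in which $z$ multiplies $T$ variables. For both we find the best guarantee that a polynomial-time method can give, unless P = NP.

1. **One recipe for several regions.** Gorissen et al. (2022, §5.2) let the planner choose the composition of a commodity such as milk powder. Suppose that one composition must serve $T$ regions, each with its own requirements and its own ration. A toy example with two regions is
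$$
\min_{x\in\mathbb R^2_+,\ z\in[0.8,1.2]^2}\{x_1+x_2 \;:\; z_1x_1\ge1,\ z_2x_2\ge1,\ z_1+z_2\le2\}.
$$
The optimal value is $2$. If each region had its own copy of $z$, the reformulation would apply and the value would be $2/1.2$. So this relaxation can lose a factor $1.2$. We show that the worst loss of the relaxation, for any fixed coefficient set, is also a barrier for all polynomial-time algorithms.

   The closest results concern the pooling problem, where one blend is sent to several outputs. It is NP-hard with two outputs (Haugland 2016). Dey and Gupte (2015) approximate it within the number of outputs, and prove a nearly matching lower bound when that number grows. Our bounds match for each fixed $T$ and each fixed rational polytope of coefficients.

2. **Inverse optimization from several observations.** Chan and Kaw (2020) and Gorissen et al. (2022, §4.1) recover constraint coefficients from one optimal solution by minimizing the duality gap. The palatability application of Gorissen et al. (2022, §5.4) envisages one or more past solutions. With several, each unknown row multiplies one dual variable per observation.

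   Ghobadi and Mahmoudzadeh (2021) keep this problem tractable by requiring optimality for a single cost vector. Tan et al. (2020) use sequential quadratic programming. Ren et al. (2025) use block coordinate descent, and give convex and mixed-integer models for restricted hypothesis classes. NP-hardness is known for noisy data with general convex forward problems (Aswani et al. 2018), and for linear programs with a known matrix and parametrized right-hand sides (Buchheim and Duer 2025). We are not aware of an earlier approximation threshold for recovering a constraint matrix.

Our contributions are the following:

1. For covering problems with nonnegative data and a fixed rational polytope $\mathcal Z$ of shared coefficients, the best approximation ratio is an explicit constant $\alpha_T(\mathcal Z)$ (Theorems 1 and 2). The lower bound holds for compact convex coefficient sets as well.

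2. For diet problems whose coefficients are known up to a factor $\kappa$, and whose $T$ observations admit an exact fit, the best guarantee on the average relative duality gap is $(1-1/T)(1-1/\kappa)$ (Theorems 3 and 4). The largest gap has the same threshold (Appendix A). The lower bound uses only interval bounds on the coefficients, and observations that differ in their costs.

3. If $K$ versions of each constraint are allowed in that setting, the threshold is $(1-K/T)(1-1/\kappa)$. An exact fit can thus be found with $T$ versions, but finding one with $T-1$ versions is NP-hard, even when a single version is known to suffice.

4. Deciding whether two observations admit an exact fit is $\exists\mathbb R$-complete, for every rational $\kappa>1$ (Theorem 5).

Both upper bounds come from applying the convex reformulation $T$ times and merging the answers. Both lower bounds come from one lemma. It says that it is hard to tell whether $T$ scenarios can use disjoint sets of coefficients, or must all use nearly the same ones.

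**Notations.**

We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator vector of $I$. Inequalities, maxima, square roots and positive parts $(\cdot)_+$ of vectors are taken entrywise. The average of the entries of $y$ is $\langle y\rangle$.

For a nonempty polytope $\mathcal P=\{z:Dz\le h\}$ and $x\ge0$, the condition $v\in x\mathcal P$ is the linear system $Dv\le xh$. This is the only form of hidden convexity that our polynomial-time algorithms use.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP.

## 2 General Framework

### 2.1 Problems with shared coefficients

We study the class
$$
\begin{aligned}
\text{(SC)}\qquad \min_{x^t\in\mathbb R^n_+,\ z^k\in\mathcal Z}\quad&\sum_{t\in[T]}p^\top x^t\\
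\text{s.t.}\quad&\sum_{k\in[n]}x^t_k\,M^kz^k\ge r^t\qquad\forall t\in[T].
\end{aligned}
$$
The set $\mathcal Z\subset\mathbb R^d_+$ is compact and convex, and contains a strictly positive vector. We regard $T$ and $\mathcal Z$ as fixed. The input consists of rational prices $p>0$, requirements $r^t\ge0$, and entrywise nonnegative matrices $M^k$ that turn a recipe into nutrient contents. The number of nutrients is arbitrary. We consider only feasible instances. For $T=1$, problem (SC) is covered by Theorem 1 of Gorissen et al. (2022).

For $v\in\mathbb R^d_+$, define
$$
N(v)=\min\{\alpha\ge0: v\le\alpha z\text{ for some }z\in\mathcal Z\},\qquad
\alpha_T(\mathcal Z)=\max_{z^1,\dots,z^T\in\mathcal Z}N\Big(\max_{t}z^t\Big).
$$
Thus any $T$ recipes can be replaced by one, at the price of using $\alpha_T(\mathcal Z)$ times as much of it. Separating a point from the closed convex set $\alpha\mathcal Z-\mathbb R^d_+$ gives
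$$
N(v)=\max\{g^\top v: g\ge0,\ g^\top z\le1\ \ \forall z\in\mathcal Z\}.\tag{1}
$$
In particular $N$ is continuous, so the maximum that defines $\alpha_T$ is attained. Averaging the recipes shows that $\alpha_T(\mathcal Z)\le T$.

**Example 1** *For $T\ge2$ we have $\alpha_T(\mathcal Z)\ge1$, with equality exactly when $\mathcal Z$ has a greatest element. Indeed, if $\alpha_T=1$, any two points of $\mathcal Z$ have an upper bound in $\mathcal Z$, so a maximizer of $\mathbf 1^\top z$ dominates every point. The converse is immediate.*

**Example 2** *For the unit simplex, $\alpha_T=\min\{T,d\}$. For the nonnegative part of the Euclidean unit ball, $\alpha_T=\sqrt{\min\{T,d\}}$. Unit vectors attain both values.*

**Example 3** *After scaling, the WFP set (19)–(20) of Gorissen et al. (2022) with $\rho=1$ is*
$$
\mathcal Z=\{z\in[1-\theta,1+\theta]^d:\mathbf 1^\top z\le d\},\qquad 0<\theta<1,\quad d\ge2.
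$$
*Since $\mathbf 1\in\mathcal Z$, we have $\alpha_T\le1+\theta$. Suppose that $T\ge3$, or that $T=2$ and $d$ is even. Split the coordinates into $T$ groups of size at most $d/2$, and let $z^t$ equal $1+\theta$ on group $t$ and $1-\theta$ elsewhere. Then $\max_tz^t=(1+\theta)\mathbf 1$, and $g=\mathbf 1/d$ in (1) shows that $\alpha_T=1+\theta$.*

**Theorem 1** *A solution of (SC) with cost at most $\alpha_T(\mathcal Z)$ times the optimum can be obtained by solving $T+n$ convex problems. If $\mathcal Z$ is a rational polytope, these are linear programs and the method runs in polynomial time.*

**Proof.** For each $t$, solve
$$
\min\Big\{p^\top x:\ \sum_kM^kv^k\ge r^t,\ v^k\in x_k\mathcal Z,\ x\ge0\Big\}.
$$
Write an optimal solution as $\bar x^t$ and $v^k=\bar x^t_kz^{kt}$, with $z^{kt}\in\mathcal Z$. The sum of these $T$ optimal values is at most the optimal value of (SC).

For each $k$, compute $\alpha_k=N(\max_tz^{kt})\le\alpha_T(\mathcal Z)$ and a point $z^k\in\mathcal Z$ with $\alpha_kz^k\ge z^{kt}$ for all $t$. This problem is convex in $(\alpha_k,\alpha_kz^k)$. Set $x^t_k=\alpha_k\bar x^t_k$. Since $M^k\ge0$, we have $x^t_kM^kz^k\ge\bar x^t_kM^kz^{kt}$. The solution is therefore feasible, and it has the stated cost. ■

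### 2.2 A hard family of polyhedra

We use the following form of the hardness of Label Cover (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). An instance is a bipartite multigraph $(V,W,E)$ with a map $\pi_e:[R']\to[R]$ for each edge. All vertices of $V$ have degree $D$, and all vertices of $W$ have a common degree. A labeling $\lambda$ assigns labels in $[R']$ to $V$ and labels in $[R]$ to $W$. It satisfies $e=(v,w)$ if $\pi_e(\lambda(v))=\lambda(w)$. For every $\eta>0$ there are constants $D,R,R'$ for which it is NP-hard to distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta$ of them.

**Lemma 1** *Fix $T\ge2$ and a rational $\delta>0$. Given a rational matrix $B\ge0$ with $m$ columns, and rational vectors $0\le l^t\le TB\mathbf 1$ and $u^t>0$ for $t\in[T]$, it is NP-hard to distinguish the following cases.*

*(Yes) There is a partition of $[m]$ into sets $I_1,\dots,I_T$ of equal size such that $l^t\le TB\mathbf 1_{I_t}\le u^t$ for all $t$.*

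*(No) For all $t\in[T]$ and $y\in\mathbb R^m$,*
$$
By\le u^t\ \Rightarrow\ \langle(y-\mathbf 1)_+\rangle\le\delta,\qquad\quad By\ge l^t\ \Rightarrow\ \langle(\mathbf 1-y)_+\rangle\le\delta .
$$

The two cases are modeled on the hardness of balanced rainbow colorings due to Guruswami and Lee (2018). The proof uses the long code (Bellare et al. 1998) and decoding by squared Fourier coefficients (Håstad 2001). As in the geometric reductions of Guruswami et al. (2016), only first-degree coefficients matter.

**Proof.** Take a Label Cover instance with $\eta=\delta^2/(4(T-1))$. Let $\Omega=[T]^R$ carry the uniform distribution. For $\ell\in[R]$ and $t\in[T]$, let $\chi_{\ell t}(\omega)$ equal $T$ if $\omega_\ell=t$, and $0$ otherwise.

The columns of $B$ are indexed by $W\times\Omega$. There is one row for each $v\in V$ and each function $\varphi:\Gamma(v)\times\Omega\to\{0,1\}$, where $\Gamma(v)$ is the set of neighbors of $v$. This gives at most $2^{D|\Omega|}$ rows per vertex, which is a constant. With $e=(v,w)$ uniform among the edges at $v$, define
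$$
(By)_{v\varphi}=\mathbb E_{e}\mathbb E_\omega\big[\varphi(w,\omega)\,y(w,\omega)\big],\qquad
h_{v\varphi}(j,t)=\mathbb E_{e}\mathbb E_\omega\big[\varphi(w,\omega)\,\chi_{\pi_e(j),t}(\omega)\big],
$$
$$
l^t_{v\varphi}=\min_{j\in[R']}h_{v\varphi}(j,t),\qquad u^t_{v\varphi}=\frac\delta2+\max_{j\in[R']}h_{v\varphi}(j,t).
$$
The required bounds on $l^t$ and $u^t$ follow from $0\le\chi_{\ell t}\le T$.

Suppose that $\lambda$ satisfies all edges. The sets $I_t=\{(w,\omega):\omega_{\lambda(w)}=t\}$ have equal size and partition the columns. Moreover, $(TB\mathbf 1_{I_t})_{v\varphi}=h_{v\varphi}(\lambda(v),t)$. So we are in case (Yes).

Now suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Fix $t$ and a function $\varphi:W\times\Omega\to\{0,1\}$, and put
$$
f_w(\ell)=\mathbb E_\omega\big[\varphi(w,\omega)(\chi_{\ell t}(\omega)-1)\big].
$$
The functions $\chi_{\ell t}-1$, $\ell\in[R]$, are orthogonal and have squared norm $T-1$. Bessel's inequality gives $\sum_\ell f_w(\ell)^2\le T-1$. We can therefore label each $w$ at random so that $\ell$ is chosen with probability at least $f_w(\ell)^2/(T-1)$.

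Combine this with arbitrary labels $j_v$ on $V$. The expected fraction of satisfied edges is at most $\eta$. Hence, for $e=(v,w)$ uniform in $E$,
$$
\big|\mathbb E_e f_w(\pi_e(j_v))\big|\le\big(\mathbb E_ef_w(\pi_e(j_v))^2\big)^{1/2}\le\sqrt{(T-1)\eta}=\frac\delta2.\tag{2}
$$

Let $By\le u^t$, and let $\varphi$ be the indicator of $\{y>1\}$. For each $v$, take the row given by the restriction of $\varphi$, and let $j_v$ attain the maximum in the definition of $u^t$. Average these inequalities over $v$. By regularity, the edge $e$ and its endpoint $w$ are then uniform, so
$$
\langle\varphi y\rangle\le\frac\delta2+\langle\varphi\rangle+\mathbb E_ef_w(\pi_e(j_v)).
$$
By (2), $\langle(y-\mathbf 1)_+\rangle=\langle\varphi y\rangle-\langle\varphi\rangle\le\delta$.

If $By\ge l^t$, take the indicator of $\{y<1\}$ and minimizing labels $j_v$. The same averaging gives $\langle\varphi y\rangle\ge\langle\varphi\rangle-\delta/2$, so $\langle(\mathbf 1-y)_+\rangle\le\delta$. ■

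### 2.3 The ratio cannot be improved

**Theorem 2** *Fix $T\ge2$, a compact convex set $\mathcal Z\subset\mathbb R^d_+$ that contains a strictly positive vector, and $\varepsilon>0$ with $\alpha_T(\mathcal Z)-\varepsilon\ge1$. It is NP-hard to approximate the optimal value of (SC) within a factor $\alpha_T(\mathcal Z)-\varepsilon$.*

**Proof.** Write $\alpha=\alpha_T(\mathcal Z)$. Choose $\hat z^1,\dots,\hat z^T\in\mathcal Z$ that attain $\alpha$, and a vector $g$ that attains (1) at $\max_t\hat z^t$. Assign each coordinate to one $t$ for which $\hat z^t$ is largest in that coordinate, and split $g=\sum_tg^t$ accordingly. Then $\sum_t(g^t)^\top\hat z^t=\alpha$.

Decrease the $g^t$ slightly to nonnegative rational vectors. We can then choose rational numbers $\sigma_t$ and $\delta\in(0,1)$ such that, with $\sigma=\sum_t\sigma_t$,
$$
0\le\sigma_t\le(g^t)^\top\hat z^t,\qquad \sum_t(g^t)^\top z\le1\quad\forall z\in\mathcal Z,\qquad\sigma(1-\delta)^2>\alpha-\varepsilon.
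$$
These constants do not depend on the input.

Take an input of Lemma 1, and let $B^k$ be the $k$-th column of $B$. Set $n=m$ and $p=\mathbf 1/m$. The matrix $M^k$ consists of $T$ blocks of rows, and block $t$ is $B^k(g^t)^\top$. The vector $r^t$ equals $\sigma_t^2l^t$ in block $t$, and is zero elsewhere. With $s_{kt}=(g^t)^\top z^k$, the constraints of scenario $t$ become
$$
\sum_kB^k\,x^t_ks_{kt}\ge\sigma_t^2\,l^t.\tag{3}
$$
The instance is feasible, because $l^t\le TB\mathbf 1$ and $\mathcal Z$ contains a strictly positive vector.

In case (Yes), take $z^k=\hat z^t$ for $k\in I_t$, and $x^t=\sigma_tT\mathbf 1_{I_t}$. Then (3) holds and the cost is $\sigma$.

In case (No), consider any feasible solution. For each $t$ with $\sigma_t>0$, put $y^t_k=x^t_ks_{kt}/\sigma_t^2$. By (3), $By^t\ge l^t$. Since $\sqrt y\ge1-(1-y)_+$ for $y\ge0$, we get $\langle\sqrt{y^t}\rangle\ge1-\delta$. Since $\sum_ts_{kt}\le1$, the Cauchy–Schwarz inequality gives
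$$
\sum_tx^t_k\ \ge\ \Big(\sum_t\sqrt{x^t_ks_{kt}}\Big)^2\ \ge\ \Big(\sum_{t:\sigma_t>0}\sigma_t\sqrt{y^t_k}\Big)^2 .
$$
Averaging over $k$ and applying Jensen's inequality shows that the cost is at least $\sigma^2(1-\delta)^2$. This exceeds $(\alpha-\varepsilon)\sigma$. ■

By Example 1, sharing rules out an approximation scheme for (SC), unless P = NP, whenever choosing a recipe involves any trade-off.

## 3 Inverse Optimization

### 3.1 The duality gap for several observations

Observation $t\in[T]$ consists of nonnegative rational vectors $c^t$, $b^t$ and $\hat x^t$, with $C_t=(c^t)^\top\hat x^t>0$. It is meant to solve the diet problem
$$
\mathrm{opt}_t(A)=\min_{x\ge0}\{(c^t)^\top x:Ax\ge b^t\}=\max_{y\ge0}\{(b^t)^\top y:A^\top y\le c^t\}.
$$
Row $i\in[m]$ of the unknown matrix $A$ lies in a rational polytope $\mathcal U_i\subset\mathbb R^n_+$, given by inequalities. We assume that the coefficients are known up to a rational factor $\kappa>1$:
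$$
a\le\kappa a'\qquad\forall a,a'\in\mathcal U_i.\tag{4}
$$
Intervals of relative half-width $\theta$ give $\kappa=(1+\theta)/(1-\theta)$.

The rows that keep every observation feasible form the polytope
$$
\mathcal V_i=\{a\in\mathcal U_i:a^\top\hat x^t\ge b^t_i\ \ \forall t\},
$$
which we assume to be nonempty. A matrix is *admissible* if its $i$-th row lies in $\mathcal V_i$ for all $i$. More generally, a *$K$-fold system* has between $1$ and $K$ rows from each $\mathcal V_i$, all with right-hand side $b^t_i$. For such a system, define the *fit*
$$
F_t(A)=\frac{\mathrm{opt}_t(A)}{C_t}\in[0,1],\qquad\bar F(A)=\frac1T\sum_tF_t(A).
$$
The number $1-F_t(A)$ is the relative duality gap of observation $t$. For $T=1$, maximizing the fit is model (13) of Gorissen et al. (2022), with known costs and reversed signs. An *exact fit* is an admissible matrix with $F_t=1$ for all $t$. Put
$$
\gamma_K=1-\Big(1-\frac KT\Big)\Big(1-\frac1\kappa\Big)=\frac1\kappa+\frac KT\Big(1-\frac1\kappa\Big).
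$$

**Theorem 3** *Assume (4), and let $K\in[T]$. In polynomial time one can compute a $K$-fold system $A$ with $\bar F(A)\ge\gamma_K\bar F(A^*)$ for every admissible matrix $A^*$. In particular, if an exact fit exists, the average relative gap of $A$ is at most $(1-K/T)(1-1/\kappa)$.*

**Proof.** For each $t$, solve the linear program
$$
\max\Big\{(b^t)^\top y:\ \sum_iv^i\le c^t,\ v^i\in y_i\mathcal V_i,\ y\ge0\Big\}.
$$
Its value is at least $\mathrm{opt}_t(A^*)$, and at most $C_t$ by weak duality. Write an optimal solution as $y^t$ and $v^i=y^t_ia^{it}$, with $a^{it}\in\mathcal V_i$. Put $w_{it}=b^t_iy^t_i/C_t$, so that $\sum_iw_{it}\ge F_t(A^*)$.

For each $i$, let $J_i$ consist of $K$ indices $t$ with the largest $w_{it}$. Let $A$ contain the rows $a^{it}$ with $t\in J_i$.

We build a dual solution for observation $t$. If $t\in J_i$, give weight $y^t_i$ to the row $a^{it}$. Otherwise, give weight $y^t_i/\kappa$ to any retained row $a$ from $\mathcal V_i$. By (4) we have $a/\kappa\le a^{it}$, so these weights are dual feasible. Hence
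$$
F_t(A)\ge\frac1\kappa\sum_iw_{it}+\Big(1-\frac1\kappa\Big)\sum_{i:\,t\in J_i}w_{it}.\tag{5}
$$
Sum over $t$ and use $\sum_{t\in J_i}w_{it}\ge(K/T)\sum_tw_{it}$. ■

### 3.2 The gap cannot be improved

**Theorem 4** *Fix $T\ge2$, a rational $\kappa>1$ and $\varepsilon>0$. It is NP-hard to distinguish the following cases.*

*(Yes) An exact fit exists.*

*(No) For every $K\in[T]$, every $K$-fold system $A$ has $\bar F(A)\le\gamma_K+\varepsilon$.*

*This holds even if each $\mathcal U_i$ is a box $\{a:\underline a^i\le a\le\kappa\underline a^i\}$ and the observations differ only in their cost vectors.*

**Proof.** Take an input of Lemma 1 with $\delta\le\varepsilon$. Let $B$ have $L$ rows and columns $B^1,\dots,B^m$. The diet problem has $m$ nutrients and $T+L$ commodities. With $\beta=1+(T-1)\kappa$, set
$$
\underline a^i=(\mathbf 1,\ mB^i),\qquad b^t=\beta\mathbf 1,\qquad\hat x^t=(\mathbf 1,\ 0),\qquad c^t=(\kappa\mathbf 1-(\kappa-1)\mathbf 1_{\{t\}},\ u^t).
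$$
Thus the observed basket contains one unit of each of the first $T$ commodities, and commodity $t$ is the cheap one among these in observation $t$. We have $C_t=\beta$. A row $a\in\mathcal U_i$ lies in $\mathcal V_i$ exactly when $\sum_{t\in[T]}a_t\ge\beta$, that is, when
$$
\sum_{t\in[T]}\Big(1-\frac{a_t}\kappa\Big)\le1-\frac1\kappa.\tag{6}
$$
All terms on the left are nonnegative. The set $\mathcal V_i$ is nonempty, since it contains $\kappa\underline a^i$.

In case (Yes) of the lemma, define row $i\in I_t$ as follows. Entry $t$ is $1$, the other entries among the first $T$ are $\kappa$, and the last $L$ entries are at their lower bounds. This matrix is admissible. The vector $y=(T/m)\mathbf 1_{I_t}$ satisfies the first $T$ dual constraints of observation $t$ with equality. It satisfies the other $L$ because $TB\mathbf 1_{I_t}\le u^t$. Its objective value is $\beta$, so $F_t=1$.

In case (No), take a $K$-fold system with rows $a^{ih}$, $h\in[K]$, repeating rows if necessary. Put
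$$
\rho_{it}=\max_{h\in[K]}\Big(1-\frac{a^{ih}_t}\kappa\Big)\in[0,1].
$$
By (6),
$$
\sum_{t\in[T]}\rho_{it}\le K\Big(1-\frac1\kappa\Big)\qquad\forall i\in[m].\tag{7}
$$
Fix $t$. Write an optimal dual solution as $(y_{ih}/m)$, and put $y_i=\sum_hy_{ih}$. Then $F_t=\langle y\rangle$.

The last $L$ dual constraints and the lower bounds on the coefficients imply $By\le u^t$. Hence $\langle(y-\mathbf 1)_+\rangle\le\varepsilon$. The dual constraint of commodity $t$ says that $\frac1m\sum_{i,h}y_{ih}a^{ih}_t\le1$. For each $i$,
$$
y_i\ \le\ \frac1\kappa\sum_hy_{ih}a^{ih}_t+y_i\rho_{it}\ \le\ \frac1\kappa\sum_hy_{ih}a^{ih}_t+\rho_{it}+(y_i-1)_+ .
$$
Averaging over $i$ gives
$$
F_t\le\frac1\kappa+\frac1m\sum_i\rho_{it}+\varepsilon.
$$
Averaging over $t$ and using (7) gives $\bar F\le\gamma_K+\varepsilon$. ■

The fit of a given system can be computed by linear programming. So for $K<T$, an algorithm that improved on Theorem 3 by a fixed amount would distinguish the two cases, even if it were guaranteed to work only on instances that admit an exact fit.

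### 3.3 Exact fit with two observations

For $T=1$, a linear program decides whether an exact fit exists, and returns a rational one if so. A second observation changes both facts.

**Theorem 5** *Fix a rational $\kappa>1$ and let $T=2$. Deciding whether an exact fit exists is $\exists\mathbb R$-complete. This holds even if each $\mathcal U_i$ is a box of positive vectors satisfying (4), with some sides of length zero, and the observations differ only in $b^t$. It also holds for such boxes if the observations differ only in $c^t$.*

**Proof.** Primal feasibility, dual feasibility and a zero duality gap form a system of quadratic inequalities, so the problem is in $\exists\mathbb R$.

Abrahamsen et al. (2018, Theorem 7) proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ have a solution with all variables in $[1/2,2]$. After introducing copies of variables, we may assume that the system consists of linear equations $\sum_j\nu_j\xi_j=\nu_0$, and of equations $\xi_j\xi_k=1$ for disjoint pairs $(j,k)$ with $j\ne k$.

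*A homogeneous system.* Introduce nonnegative weights $s_j$, and weights $o^t,p^t_j,q^t_j$ for $t=1,2$. Collect them in a vector $y$. Let $I_t$ index the weights $s_j,o^t,p^t_j,q^t_j$. Consider the equations
$$
\begin{aligned}
&s_j=p^1_j+p^2_j,\qquad \xi_js_j=q^1_j+q^2_j,\qquad p^1_j=o^1&&\text{for all }j,\\
&\textstyle\sum_j\nu_jq^1_j=\nu_0o^1&&\text{for each linear equation},\\
&p^2_j=o^2,\qquad p^2_k=q^2_j,\qquad q^2_k=o^2&&\text{for each pair }(j,k),\\
&p^2_j=o^2&&\text{for each unpaired }j.
\end{aligned}\tag{8}
$$
If $y$ is supported on $I_t$, these equations determine $y$ from $o^t$, and $y\neq0$ exactly when $o^t>0$. For $t=1$ they give $q^1_j=\xi_jo^1$. For $t=2$ they give $q^2_k=\xi_j\xi_ko^2$ on each pair. Therefore (8) has a nonzero solution $y\ge0$ supported on $I_1$ if and only if $\xi$ satisfies the linear equations. It has one supported on $I_2$ if and only if $\xi$ satisfies the product equations.

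Write (8) as $G^\top y=0$, with one row of $G$ per weight. The nonzero entries in the row of $s_j$ are $1$ and $\xi_j$, and all other rows are known. Append a column to $G$. In the row of $s_j$, its entry is a new unknown $\zeta_j\in[-3,-3/2]$. In every other row, its entry makes the row sum zero. Let $n$ be the resulting number of columns, and set
$$
A=\mathbf 1\mathbf 1^\top+\tau G.
$$
Choose a rational $\tau>0$ so that all entries of $\tau G$ are at most $(\kappa-1)/(\kappa+1)$ in absolute value. Each unknown occurs in one entry only, so the rows of $A$ range over boxes of positive vectors that satisfy (4).

*Different requirements.* Take $\hat x^t=\mathbf 1$ and $c^t=\mathbf 1$. Let $b^t_i=n$ for $i\in I_t$, and $b^t_i=n/2$ otherwise. Every row belongs to $I_1$ or $I_2$, so $A$ is admissible exactly when $G\mathbf 1\ge0$.

By complementary slackness, $\hat x^t$ is then optimal if and only if $A^\top y=\mathbf 1$ for some $y\ge0$ supported on rows $i\in I_t$ with $(G\mathbf 1)_i=0$. For such a $y$ we have $n=y^\top A\mathbf 1=n\,\mathbf 1^\top y$. Hence $\mathbf 1^\top y=1$ and $G^\top y=0$. An exact fit therefore yields a solution $\xi$.

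Conversely, given a solution $\xi$, put $\zeta_j=-1-\xi_j$, so that $G\mathbf 1=0$. The two solutions of (8) then also satisfy the equation of the appended column. Scaled to have sum $1$, they certify an exact fit.

*Different costs.* Instead take $b^1=b^2=n\mathbf 1$, and add two commodities with observed quantity zero. Commodity $n+t$ has known content $1$ in the rows of $I_t$, and $2$ in the other rows. It costs $1$ in observation $t$, and $2$ in the other observation.

As before, complementary slackness on the first $n$ commodities gives $\mathbf 1^\top y=1$ and $G^\top y=0$. In observation $t$, the dual constraint of commodity $n+t$ then says that $y$ is supported on $I_t$, and that of the other new commodity holds automatically. The rest of the argument is unchanged. ■

**Example 4** *Apply the construction to $\xi_1=1$, $\xi_1+\xi_2=\xi_3$, $\xi_2\xi_3=1$. This system forces $\xi_3=(1+\sqrt5)/2$. We obtain two rational observations that admit an exact fit, but no rational one.*

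## 4 Numerical Example: The Interval Width Of The WFP Model

Gorissen et al. (2022, §5.2) let nutritional values deviate by $\theta=0.2$ from their nominal values, which gives $\kappa=1.5$. If an exact fit exists, then by (4) every admissible matrix has relative gaps of at most $1-1/\kappa=33.3\%$. Table 1 shows how far a polynomial-time method can improve on this trivial bound. The second observation already removes half of the possible improvement.

Table 1: The best guarantee on the average relative duality gap for $\kappa=1.5$, given that an exact fit exists and P ≠ NP

| Observations $T$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| One version of each row | 0 | 16.7% | 22.2% | 26.7% | 30.0% |
| Two versions of each row | 0 | 0 | 11.1% | 20.0% | 26.7% |

For shared recipes, Example 3 with $d=11$ and $T\ge3$ gives $\alpha_T=1.2$. Fixing every recipe at its nominal value and solving the remaining linear program already achieves this ratio. By Theorem 2, no polynomial-time method has a better constant guarantee on the class (SC), unless P = NP.

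These are worst-case statements about large instances, and they do not show that the Syria instance is hard. Theorem 2 uses general nonnegative matrices $M^k$ with many rows, whereas the WFP model has diagonal ones. We also do not determine the approximation threshold for observations that share one cost vector. For that case we have only the guarantee of Theorem 3 and the hardness in Theorem 5.

## A The largest duality gap

Since $\min_tF_t\le\bar F$, Theorem 4 also limits the guarantee on the largest gap. The following result matches that limit. Its rounding step uses the vertex argument of Lenstra et al. (1990).

**Proposition 1** *Assume (4), and fix $T$, $K\in[T]$ and $\varepsilon>0$. In polynomial time one can compute a $K$-fold system $A$ with $\min_tF_t(A)\ge\gamma_K\min_tF_t(A^*)-\varepsilon$ for every admissible matrix $A^*$.*

**Proof.** Fix a rational $\delta$ with $0<\delta\le\varepsilon/(2T)$. Take optimal dual solutions $y^{*t}$ for $A^*$, with $y^{*t}_i=0$ whenever $b^t_i=0$. Put $w^*_{it}=b^t_iy^{*t}_i/C_t$, so that $\sum_iw^*_{it}\le1$.

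Let $H$ consist of the rows with $w^*_{it}>\delta$ for some $t$. Then $|H|\le T/\delta$. We guess $H$, and for $i\in H$ we guess each $w^*_{it}$ rounded down to a multiple of $\delta^2$. There are polynomially many guesses. For $i\in H$, a guess fixes $y^t_i$ through $w_{it}=b^t_iy^t_i/C_t$, with $y^t_i=0$ if $b^t_i=0$.

For each guess, solve the linear program that maximizes $\mu$ subject to
$$
\sum_{i\in H}y^t_ia^i+\sum_{i\notin H}v^{it}\le c^t,\qquad\sum_iw_{it}\ge\mu\qquad\forall t.
$$
Here $a^i\in\mathcal V_i$ for $i\in H$. For $i\notin H$ we require $y^t_i\ge0$, $v^{it}\in y^t_i\mathcal V_i$ and $w_{it}=b^t_iy^t_i/C_t\le\delta$.

Decreasing dual weights preserves feasibility, and rounding loses at most $|H|\delta^2\le T\delta$ per observation. So the best guess has $\mu\ge\min_tF_t(A^*)-T\delta$. Take its solution, and write $v^{it}=y^t_ia^{it}$ with $a^{it}\in\mathcal V_i$.

Compute a vertex of the polytope in the variables $\lambda_{it}\in[0,1]$, $i\notin H$, defined by
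$$
\sum_t\lambda_{it}=K\quad\forall i\notin H,\qquad\sum_{i\notin H}\lambda_{it}w_{it}=\frac KT\sum_{i\notin H}w_{it}\quad\forall t.
$$
The polytope is nonempty, since it contains the constant vector $K/T$.

Suppose that $Q$ rows contain a fractional entry. Each of them contains at least two. At a vertex, the constraint columns of the fractional entries are linearly independent, and they meet at most $Q+T$ equations. Hence $2Q\le Q+T$, so $Q\le T$.

Retain $a^i$ for $i\in H$. For $i\notin H$, retain the rows $a^{it}$ with $\lambda_{it}=1$, or any one row of $\mathcal V_i$ if there is no such $t$. This is a $K$-fold system, and
$$
\sum_{i\notin H:\,\lambda_{it}=1}w_{it}\ge\frac KT\sum_{i\notin H}w_{it}-T\delta\qquad\forall t.
$$
The dual solution used for (5), with full weight on the rows in $H$, gives
$$
F_t(A)\ge\gamma_K\mu-T\delta\ge\gamma_K\min_sF_s(A^*)-2T\delta.
$$
Since $2T\delta\le\varepsilon$, the result follows. ■
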